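# Spectral Moments of Kernel Matrices in Optimal Sublinear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be the kernel matrix of $n$ arbitrary points in $\mathbb R^d$. We show that for every fixed integer $q\ge 2$, the moment $\operatorname{tr}K^q$ and the Schatten norm $\|K\|_q$ can be approximated to relative error $\epsilon$ in time $dn^{1-1/q+o(1)}/\epsilon^{2}$, up to factors logarithmic in $1/\epsilon$. This is sublinear in $n$. The result covers the Gaussian, Laplacian, exponential and rational quadratic kernels.

The algorithm is nearly optimal on every input. For constant $\epsilon$ it takes time $dn^{1+o(1)}/\|K\|_q$, while any correct algorithm must read $\Omega(n/\|K\|_q)$ points of that same input. The bound is uniform in $q$ and extends to the top eigenvalue. The algorithm assembles closed walks from their heaviest edges to their lightest, and subsamples the partial walks as the edges become harder to find.

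## 1 Introduction

A kernel $k$ assigns a similarity to each pair of points in $\mathbb R^d$. The standard example is the Gaussian kernel $k(x,y)=e^{-\|x-y\|^2}$. A dataset $x_1,\dots,x_n$ defines the kernel matrix $K(i,j)=k(x_i,x_j)$. For the kernels considered here, $K$ is positive semidefinite (PSD), has entries in $[0,1]$, and has unit diagonal.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $K$. Their basic summaries are the moments and the Schatten norms,
$$\operatorname{tr}K^q=\sum_i\lambda_i^q,\qquad \|K\|_q=(\operatorname{tr}K^q)^{1/q},\qquad \|K\|_\infty=\lambda_1 .$$
These determine the matrix-based Rényi entropies [SRP15] and Vendi scores [PD24] of the data. The usual ways to compute them evaluate all $n^2$ entries of $K$.

Backurs, Indyk, Musco and Wagner [BIMW21] used kernel density estimation (KDE) to approximate the sum of the entries of $K$ in sublinear time, and $\lambda_1$ in subquadratic time. They asked which other kernel matrix problems have such algorithms. Their two quantities are the ends of one scale, since the Gaussian kernel sum equals $\|K'\|_2^2$ for the Gaussian kernel matrix $K'$ of the points $x_i/\sqrt2$. We determine the complexity at every integer point of this scale, up to a factor $n^{o(1)}$.

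**Our results.** Consider the Gaussian, Laplacian, exponential or rational quadratic kernel, with no assumption on the points or the bandwidth. We prove the following.

1. For every $q\in\{2,3,\dots\}\cup\{\infty\}$, a $(1\pm\epsilon)$-approximation of $\|K\|_q$ can be computed in time
$$d\cdot\frac{n^{1+o(1)}}{\|K\|_q}\cdot\operatorname{poly}(1/\epsilon)\ \le\ dn^{1-1/q+o(1)}\operatorname{poly}(1/\epsilon).$$
The $o(1)$ term does not depend on $q$. For fixed $q$, the dependence on $\epsilon$ is $\epsilon^{-2}$ up to logarithms (Theorem 8).

2. On every dataset with $\|K\|_q\le n/6$, any algorithm that is correct on all inputs reads $\Omega(n/\|K\|_q)$ points (Theorem 9).

The algorithm needs only a hash family whose collision probabilities are comparable to the kernel. For the Laplacian kernel, the factor $n^{o(1)}$ is polylogarithmic.

| Quantity | [BIMW21] | [SSX25] | This paper | Lower bound |
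|---|---|---|---|---|
| Kernel sum ($q=2$) | $n^{0.66}$ | $n^{0.587}$ | $n^{1/2}$ | $n^{1/2}$ |
| $\operatorname{tr}K^3$ | – | – | $n^{2/3}$ | $n^{2/3}$ |
| $\operatorname{tr}K^q$, any fixed $q$ | – | – | $n^{1-1/q}$ | $n^{1-1/q}$ |
| $\lambda_1$ ($q=\infty$) | $n^{1.173}$ | $n^{1.173}$ | $n$ | $n$ |

*Table 1: Worst-case bounds for the Gaussian kernel at constant $\epsilon$, omitting factors $d$ and $n^{o(1)}$. The earlier algorithms for $\lambda_1$ also return an approximate eigenvector. Ours returns only the value.*

The main contribution is the range $3\le q<\infty$, where we know of no earlier sublinear time algorithm for general data.

**Applications.** In time $dn^{1-1/q+o(1)}$ we can also estimate the Rényi entropy of order $q$, all eigenvalues of $K$ to additive error $\epsilon\|K\|_q$, and, for even $q$, the Schatten distance between two kernel matrices. See Section 4.2.

**Related work.** Shah, Silwal and Xu [SSX25] improved both algorithms of [BIMW21]. Their bounds retain the Gaussian KDE exponent $0.173$ of [CKNS20]. Paying that overhead on the $n^{1-1/q}$ points that must be read would cost $n^{1.173(1-1/q)}$, which is superlinear for $q\ge7$. Bakshi et al. [BIK+23] estimate weighted triangle counts and Laplacian spectra of kernel graphs, in time that depends on a lower bound for the entries of $K$.

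Averages over cycles are a standard estimator of spectral moments [LNW14, KV17, CCL24]. They are computed from a dense sample or sketch of the matrix. Sampled submatrices also give eigenvalues to additive error $\epsilon n$ [BDD+24, SW25]. Access to entries alone cannot give our bounds, since it requires $\Omega(n^{2-2/q})$ queries (Section 4.1). For the equality kernel, our problem is the estimation of the Rényi entropy of a discrete distribution, where the exponent $1-1/q$ is known [AOST17].

We use several known tools: hashing-based estimators [CS17], the recovery of geometric weight levels by hashing [CKNS20], the hash family of [AI06], and path sampling in products of nonnegative matrices [CL99]. The variance analysis uses size biasing, as in the spine method for branching processes [LPP95].

**Our techniques: the order of assembly.** The moment $\operatorname{tr}K^q$ is the total weight of the closed walks of length $q$. Our budget is about $m=n/\|K\|_q$, so we begin with about $m$ random points for each position in the walk.

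One hash function finds an edge of weight $w$ with probability about $w$. These events can be highly correlated, so counting cycles among the edges found is unreliable. Using $1/w$ hash functions finds all such edges, but we can afford this only on $wm$ points. Discarding points at that rate destroys the walks that contain both light and heavy edges.

We therefore process edges from heaviest to lightest, and subsample *partial walks*. When we reach weight $2^{-b}$, all heavier edges have been contracted into segments, and we hold about $2^{-b}m$ segments. We can then afford $2^b$ hash functions on their endpoints. Subsampling a segment multiplies a variance term by $2^b$. The two edges that will later leave the segment are light, and each contributes a compensating factor $2^{-b/2}$.

**Our techniques: points of large degree.** This compensation fails at a point with very many light edges. We keep segments ending at such a point with higher probability, proportional to the squared norm of the light part of its row. The spectral norm of $K$ bounds both the number of extra segments and the variance of a hashing estimator for these row norms.

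## 2 Preliminaries

We use the real RAM model, with random access to the points and unit-cost samples from standard distributions. All kernels are positive definite, take values in $[0,1]$, and satisfy $k(x,x)=1$.

**Definition 1 (Hashable Kernel).** A kernel is *$(\Gamma,\tau)$-hashable* for inputs of size $n$ if there is a random function $h$ such that, for all $x,y$,
$$k(x,y)/\Gamma\ \le\ \Pr[h(x)=h(y)]\ \le\ \Gamma\,\big(k(x,y)+1/n\big),$$
and drawing $h$, evaluating $h$ and evaluating $k$ each take time at most $\tau$.

Nothing is assumed about the joint distribution of different collisions.

**Lemma 2.** The Laplacian kernel $e^{-\|x-y\|_1}$ is $(1,O(d))$-hashable. The Gaussian kernel, the exponential kernel $e^{-\|x-y\|}$ and the rational quadratic kernels $(1+\|x-y\|^2)^{-\beta}$ are $(\Gamma,O(d\Gamma))$-hashable with $\Gamma=\exp(O(\log^{2/3}n\log\log n))$.

This follows from the constructions of [RR07, AI06]. A proof is in the appendix.

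We identify points with their indices in $[n]$. An unsubscripted $\|\cdot\|$ is the Euclidean or spectral norm. Since $\operatorname{tr}K=n$, we have $n^{1/q}\le\|K\|_q\le n$.

Let $P(x,y)=\Pr[h(x)=h(y)]$. We will use two facts:
$$\|P\|\le 2\Gamma\lambda_1,\qquad\qquad \|K(x,\cdot)\|^2\le\lambda_1\quad\text{for all }x. \tag{1}$$
The first holds because the spectral norm is entrywise monotone on nonnegative matrices and $\lambda_1\ge1$. The second follows from $K^2\preceq\lambda_1K$ and $K(x,x)=1$. It is a spectral form of the observation in [BIMW21] that the mass of a PSD matrix cannot concentrate in one row.

## 3 Sublinear Time Algorithm for Spectral Moments

We first assume that an upper bound $S$ on the norm is given. It is convenient to allow a different matrix at each step of the walk.

**Theorem 3.** Let $K$ be the kernel matrix of $n$ points under a $(\Gamma,\tau)$-hashable kernel. Let $q\ge2$ be an integer and let $\|K\|_q\le S\le n$. Let $W_1,\dots,W_q$ satisfy $0\le W_\ell\le K$ entrywise, with entries computable in time $O(\tau)$. Then $\operatorname{tr}(W_1\cdots W_q)$ can be estimated to additive error $\epsilon S^q$, with probability $1-\delta$, in time
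$$\tau\cdot\frac nS\cdot\frac1{\epsilon^2}\cdot\Big(q\,\Gamma\log\frac n{\epsilon\delta}\Big)^{O(1)} .$$

In this section $\tilde O$ hides factors $(q\Gamma\log(n/\epsilon))^{O(1)}$. Set
$$m=n/S,\qquad B=\lceil\log_2m\rceil,\qquad C=q(B+2).$$

For $0\le b<B$, a pair $(x,y)$ has *level* $b$ if $2^{-b-1}<K(x,y)\le2^{-b}$. It has level $B$ if $K(x,y)\le2^{-B}$. Let $W_{\ell,b}$ be $W_\ell$ restricted to pairs of level $b$. Let $L_b$ be $K$ restricted to pairs of level at least $b$, so that $L_{-1}=L_0=K$.

A closed walk $\gamma=(x_1,\dots,x_q)$ has weight $w(\gamma)=\prod_\ell W_\ell(x_\ell,x_{\ell+1})$, where $x_{q+1}=x_1$. Its $\ell$th edge joins positions $\ell$ and $\ell+1$.

Call an instance *anchored at level $c$* if $W_q$ is supported on level $c$ and the other matrices are supported on levels at most $c$. Classify walks by their largest level and the first edge that attains it, and rotate that edge to position $q$. This writes any trace in Theorem 3 as the sum of the traces of $q(B+1)$ anchored instances.

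### 3.1 The Estimator

The sampling rates are controlled by the following weights.

**Definition 4 (Admissible Weights).** Vectors $p_{-1},p_0,\dots,p_B\in\mathbb R^n$ are *admissible* if $p_{-1}\equiv1$ and, for all $0\le b\le B$ and all $x$,
$$p_b(x)\ge2^{-b},\qquad \|L_b(x,\cdot)\|^2\le S\,p_b(x),\qquad \|p_b\|\le8\Gamma^22^{-b}\sqrt n .$$

The last two inequalities also hold for $b=-1$, using (1). For every $b\ge-1$, each entry of $L_b$ is at most each entry of $p_b$.

Fix admissible weights. A *node* is a triple $(b,i,j)$ with $-1\le b\le c$ and $1\le i\le j\le q$. At this node we store a sparse matrix $M_b^{i,j}$. It represents the walks from position $i$ to position $j$ whose edges have level at most $b$.

---

**Algorithm 1: Assembling closed walks**

**Input:** an instance anchored at level $c$.

For $b=-1,0,\dots,c$, and for all intervals $[i,j]$ in order of increasing length:

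1. If $b=-1$, let $N_b^{i,j}$ be the identity when $i=j$ and zero otherwise. If $b\ge0$, let
$$N_b^{i,j}=M_{b-1}^{i,j}+\sum_{\ell=i}^{j-1}M_{b-1}^{i,\ell}\;W_{\ell,b}\;M_b^{\ell+1,j}. \tag{2}$$

2. For each $(x,y)$, using fresh randomness, set
$$M_b^{i,j}(x,y)=\theta\cdot\operatorname{Poisson}\!\big(N_b^{i,j}(x,y)/\theta\big),\qquad \theta=\theta_b^{i,j}(x,y)=\frac{S^{\,j-i+1}}{C\,(p_b(x)+p_b(y))}.$$

**Return** $Z=\operatorname{tr}(M_c^{1,q}\,W_q)$.

---

The matrices $N_b^{i,j}$ are never written down. Section 3.3 shows how to sample $M_b^{i,j}$ directly.

**Lemma 5.** Let $T=\operatorname{tr}(W_1\cdots W_q)$ for an anchored instance. Then $\mathbb E Z=T$ and $\operatorname{Var}Z\le T\,S^q$.

*Proof.* A matrix $M_b^{i,j}$ depends only on the randomness at nodes whose intervals lie in $[i,j]$. The two random factors in each product in (2) are therefore independent. Step 2 preserves expectations, so the matrices $\mathbb EM_b^{i,j}$ satisfy recurrence (2).

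**Mean.** Expanding this recurrence from the root $(c,1,q)$, with one summand chosen at each node, produces a tree of nodes. A walk $\gamma$ of positive weight arises from exactly one tree $\mathcal T(\gamma)$. In that tree, the children of a node $(b,i,j)$ with $b\ge0$ are as follows.

- If none of the edges $i,\dots,j-1$ of $\gamma$ has level $b$, the only child is $(b-1,i,j)$.
- Otherwise the children are $(b-1,i,\ell)$ and $(b,\ell+1,j)$, where $\ell$ is the first such edge.

Hence $\mathbb EZ=\sum_\gamma w(\gamma)=T$.

Two nodes of a tree with the same $i$ lie on a common path from the root. Each step down this path decreases $b$ or increases $i$. So the nodes of a tree have distinct pairs $(b,i)$, and there are at most $C$ of them.

**Size biasing.** To *plant* $(x,y)$ at a node $\nu$ means to add $\theta_\nu(x,y)$ to $M_\nu(x,y)$ right after it is drawn, and then continue the algorithm.

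A Poisson variable $\xi$ of mean $\mu$ satisfies $\mathbb E[\xi f(\xi)]=\mu\,\mathbb Ef(\xi+1)$. Consider a run with any fixed plantings, none of them at $\nu$, and let $\Phi$ be a nonnegative function of the matrices $M$ of the run. Conditioning on everything drawn before $\nu$ gives
$$\mathbb E\,[M_\nu(x,y)\,\Phi]=\mathbb E'[N_\nu(x,y)\,\Phi], \tag{3}$$
where $\mathbb E'$ refers to the run in which $(x,y)$ is also planted at $\nu$.

In $\mathbb E[Z\cdot Z]$, expand the first factor into entries of $M_c^{1,q}$ and apply (3). Expand the resulting entry of $N$ by (2), apply (3) to each new entry of an $M$ in turn, and continue down to $b=-1$. No node occurs twice in a tree, so every application is valid. We obtain
$$\mathbb EZ^2=\sum_\gamma w(\gamma)\,\mathbb E_\gamma Z, \tag{4}$$
where $\mathbb E_\gamma$ refers to the run with $(x_i,x_j)$ planted at each node $(b,i,j)$ of $\mathcal T(\gamma)$. It remains to show that $\mathbb E_\gamma Z\le T+S^q$.

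**The planted run.** Disjoint intervals are still independent. The means therefore satisfy (2), with one extra summand at each node of $\mathcal T(\gamma)$. Expand $\mathbb E_\gamma Z$, and group the terms by the set $A\subseteq\mathcal T(\gamma)$ of nodes at which the extra summand is chosen. The terms with $A=\emptyset$ sum to $T$.

Fix a nonempty $A$ that occurs. Its intervals are disjoint. Call an edge *free* unless it is one of the edges $i,\dots,j-1$ for some $(b,i,j)\in A$. Each term equals
$$\prod_{(b,i,j)\in A}\theta_b^{i,j}(x_i,x_j)$$
times one entry of $W_\ell$ for each free edge $\ell$. The points at the ends of the intervals are those of $\gamma$, and the points outside the intervals vary. The nonzero terms have two properties.

- Each choice of the outside points occurs at most once. At a node in $A$, the extra summand must be chosen. At any other node $(b,i,j)$, we must split at the first free edge of level $b$ inside $[i,j]$, or pass to $(b-1,i,j)$ if there is none.
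- A free edge adjacent to the interval of $(b,i,j)\in A$ has level at least $b$. This is because it was introduced at an ancestor of that node, or else it is edge $q$, which has level $c$.

We may therefore bound the sum separately over each gap between cyclically consecutive intervals. Suppose a gap has $a\ge0$ interior positions. Let it run from an endpoint $y$ of a node with first coordinate $b$ to an endpoint $x$ of a node with first coordinate $b'$. If $a\ge1$, its total weight is at most
$$(L_bK^{a-1}L_{b'})(y,x)\le\|L_b(y,\cdot)\|\;S^{a-1}\,\|L_{b'}(x,\cdot)\|\le S^a\sqrt{p_b(y)\,p_{b'}(x)} .$$
If $a=0$, its single edge has weight at most $\min\{p_b(y),p_{b'}(x)\}$, so the same final bound holds.

Assign each factor $\sqrt{p}$ to the node at that end of the gap. A node $(b,i,j)\in A$ then contributes
$$\theta_b^{i,j}(x_i,x_j)\sqrt{p_b(x_i)\,p_b(x_j)}\le\frac{S^{\,j-i+1}}{2C}.$$
The intervals and gaps contain $q$ positions in all. So the terms belonging to $A$ sum to at most $S^q(2C)^{-|A|}$, and
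$$\mathbb E_\gamma Z\le T+S^q\Big(\big(1+\tfrac1{2C}\big)^C-1\Big)\le T+S^q .$$
Substituting in (4) proves the lemma. ∎

### 3.2 Computing the Weights

There is no time to compute all the weights. We build a data structure that defines them for every point, and evaluate only those we need.

**Lemma 6.** There is a randomized data structure, defining vectors $p_b$, for which the following hold with probability at least $19/20$.

1. It is built in time $\tilde O(\tau m)$.
2. The vectors $p_b$ are admissible.
3. The value $p_b(x)$ can be computed in time $\tilde O(\tau(2^b+s_b(x)))$, where $\sum_{b,x}s_b(x)=\tilde O(n)$.

*Proof.* Fix $b\ge0$ and let $\rho=2^{-b}/S\le1$. To form a *table*, draw a hash function $h$ and an independent set $Y$ that contains each point independently with probability $\rho$. Store $Y$ by hash value. For a point $x$, define
$$X=\frac1\rho\sum_{y\in Y:\ h(y)=h(x)}L_b(x,y).$$

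Let $R=\|L_b(x,\cdot)\|^2$, let $D=P\mathbf 1$, and let $\mu=\mathbb EX=\sum_yL_b(x,y)P(x,y)$. Then
$$R/\Gamma\le\mu\le2^{-b}D(x).$$
If $y$ and $y'$ both collide with $x$, they collide with each other. Hence, by (1),
$$\mathbb EX^2\le\frac1\rho\sum_yL_b(x,y)^2P(x,y)+\sum_{y,y'}L_b(x,y)P(y,y')L_b(x,y')\le S\mu+2\Gamma SR\le3\Gamma^2S\mu .$$

Put $a=2^{-b}S/\Gamma$. The average of $X$ over $\lceil48\Gamma^32^b\rceil$ independent tables has variance at most $\mu a/16$. Let $\hat X$ be the median of $O(\log n)$ such averages. With probability at least $1-1/60$, simultaneously for all $x$ and $b$,
$$|\hat X-\mu|\le\sqrt{\mu a}\le(\mu+a)/2 .$$

Define $p_b(x)=2^{-b}+2\Gamma\hat X/S$. On this event,
$$R\le\Gamma(2\hat X+a)=S\,p_b(x),\qquad p_b(x)\le2^{-b}\big(2+3\Gamma D(x)/S\big).$$
Since $\|D\|\le2\Gamma S\sqrt n$, we get $\|p_b\|\le8\Gamma^22^{-b}\sqrt n$. So the weights are admissible.

A table is built in expected time $\tilde O(\tau(1+2^{-b}m))$. There are $\tilde O(2^b)$ tables at level $b$, and $2^b\le2m$. The expected construction time is therefore $\tilde O(\tau m)$.

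A query hashes $x$ in every table of level $b$ and scans its buckets. If $s_b(x)$ is the number of points scanned, then $\mathbb Es_b(x)=\tilde O(D(x)/S)$. Also $\sum_xD(x)\le2\Gamma Sn$. Markov's inequality now gives items 1 and 3, each with failure probability $1/60$. ∎

### 3.3 Computing the Value of the Estimator

**Lemma 7.** Fix an outcome of Lemma 6 for which its conclusions hold. For $\eta\in(0,1/2)$, there is a simulation of Algorithm 1 that deviates from it with probability at most $\eta$. Its expected running time, counted up to the first deviation, is $\tilde O(\tau m\log(1/\eta))$.

*Proof.* We bound the cost of each operation along an exact run of Algorithm 1.

**Sizes.** We have $\mathbb EN_b^{i,j}\le K^{j-i}$ entrywise. The expected sum of the Poisson variables at node $(b,i,j)$ is therefore at most
$$\frac{2C}{S^{\,j-i+1}}\;p_b^{\mathsf T}K^{j-i}\mathbf 1\le\frac{2C}S\,\|p_b\|\sqrt n=\tilde O(2^{-b}m). \tag{5}$$
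This also bounds the expected number of nonzero entries of $M_b^{i,j}$.

We generate $M_{-1}^{i,i}$ by drawing $\operatorname{Poisson}(2Cm)$ uniform points. Call these the *initial sample* for position $i$. A given point belongs to it with probability at most $2C/S$. By induction on (2), the nonzero rows of $M_b^{i,j}$ belong to the initial sample for $i$, and its nonzero columns belong to the initial sample for $j$.

**Evaluating the weights.** Let $b\ge0$. By induction on $j-i$, every nonzero row or column of $N_b^{i,j}$ is a nonzero row or column of some matrix $M_{b-1}^{i',j'}$. We evaluate $p_b$ on all points of the latter kind.

By (5), the terms $2^b$ in the query times sum to $\tilde O(m)$ in expectation. Every queried point lies in an initial sample. So the terms $s_b(x)$ sum to at most $(2qC/S)\sum_xs_b(x)=\tilde O(m)$ in expectation.

**Finding the edges.** Consider a product $M_{b-1}^{i,\ell}W_{\ell,b}M_b^{\ell+1,j}$. Let $U$ be the set of nonzero columns of the left factor, and $V$ the set of nonzero rows of the right factor. These sets are independent, and each has expected size $\tilde O(2^{-b}m)$. We need all pairs of level $b$ in $U\times V$.

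If $b=B$, we inspect every pair. The expected number of pairs is $\mathbb E|U|\cdot\mathbb E|V|=\tilde O(1)$.

If $b<B$, we draw $O(\Gamma2^b\log(nq/\eta))$ fresh hash functions and inspect the pairs in $U\times V$ that collide. A pair of level $b$ collides under one function with probability at least $2^{-b-1}/\Gamma$. By a union bound, the probability of missing any required pair during the run is at most $\eta$. This is the only possible deviation.

To count collisions, let $u(y)=\Pr[y\in U]$ and $v(x)=\Pr[x\in V]$. Both vectors are entrywise at most $2C/S$. Thus $\|u\|^2\le(2C/S)\,\mathbb E|U|$, and likewise for $v$. By independence and (1), the expected number of collisions under one hash function is
$$u^{\mathsf T}Pv\le2\Gamma S\,\|u\|\,\|v\|\le4\Gamma C\sqrt{\mathbb E|U|\cdot\mathbb E|V|}=\tilde O(2^{-b}m).$$
Over all hash functions, hashing and inspection take expected time $\tilde O(\tau m\log(1/\eta))$.

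**Sampling the products.** Each summand $F$ of (2) is now a product of at most three explicit sparse nonnegative matrices. Its contribution to the matrix of Poisson means is
$$\frac C{S^{\,j-i+1}}\big(\operatorname{diag}(p_b)\,F+F\operatorname{diag}(p_b)\big).$$
Independent Poisson variables add, so we can handle each of these products separately.

Multiply the product by $\mathbf 1$ from right to left and keep the intermediate vectors. They give its total mass and the transition probabilities for sampling a path through its factors in proportion to the path's weight. Draw a Poisson number of such paths, with mean equal to the total mass, and count them by their endpoints. The counts are independent Poisson variables with the required means.

Up to logarithms, this takes time linear in the sizes of the factors and the number of paths. Both were bounded above.

Finally, $Z$ requires one entry of $W_q$ for each nonzero entry of $M_c^{1,q}$. There are $\tilde O(1)$ nodes and summands, so the lemma follows. ∎

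*Proof of Theorem 3.* Build the structure of Lemma 6 and condition on its conclusions. Run Algorithm 1 independently on the $q(B+1)$ anchored instances and add the results. By Lemma 5, the sum has mean $\operatorname{tr}(W_1\cdots W_q)$ and variance at most $\operatorname{tr}(K^q)\,S^q\le S^{2q}$. The average of $\lceil20/\epsilon^2\rceil$ such sums has error at most $\epsilon S^q$ with probability at least $19/20$.

Simulate these runs by Lemma 7, with $\eta$ chosen so that the total probability of a deviation is at most $1/20$. Abort if the construction exceeds its time bound, or if the simulations exceed 20 times their expected time bound. The whole procedure succeeds with probability at least $4/5$ and takes time $\tilde O(\tau m/\epsilon^2)$. Return the median of $O(\log(1/\delta))$ independent repetitions. ∎

## 4 Instance Optimal Schatten Norms

We now remove the assumption that $S$ is given.

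**Theorem 8.** Let $K$ be the kernel matrix of $n\ge2$ points under a $(\Gamma,\tau)$-hashable kernel. Let $q\in\{2,3,\dots\}\cup\{\infty\}$ and $\epsilon\in(0,1/2)$, and put $\bar q=\min\{q,\lceil\epsilon^{-1}\ln n\rceil\}$. There is an algorithm that, with probability at least $1-1/n$, returns a $(1\pm\epsilon)$-approximation of $\|K\|_q$ within time
$$\tau\cdot\frac n{\|K\|_q}\cdot\frac1{\epsilon^2}\cdot\Big(\bar q\,\Gamma\log\frac n\epsilon\Big)^{O(1)} .$$
For finite $q$, the same holds for $\operatorname{tr}K^q$, with $q$ in place of $\bar q$.

*Proof.* First let $q$ be finite and let $T=\operatorname{tr}K^q$. Start with $S=n$, so that $T\le S^q$. In each round, use Theorem 3 to obtain $\hat T$ with $|\hat T-T|\le\epsilon S^q/8$.

If $\hat T\ge S^q/4$, stop. Then $T\ge S^q/8$, so $\hat T\in(1\pm\epsilon)T$ and $\hat T^{1/q}\in(1\pm\epsilon)\|K\|_q$.

Otherwise $T\le S^q/2$, and we replace $S$ by $2^{-1/q}S$. This preserves $S\ge\|K\|_q$.

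There are at most $q\log_2n+1$ rounds, and $n/S\le n/\|K\|_q$ in each. Choose $\delta$ so that all rounds succeed with probability $1-1/n$.

If $q>\bar q$, then $\|K\|_q\le\|K\|_{\bar q}\le n^{1/\bar q}\lambda_1\le e^\epsilon\|K\|_q$. So we can estimate $\|K\|_{\bar q}$ instead, after decreasing $\epsilon$ by a constant factor. ∎

Together with Lemma 2 and the inequality $\|K\|_q\ge n^{1/q}$, this gives the upper bounds in the introduction.

### 4.1 Lower Bound

The lower bounds of [BIMW21] hide a set of duplicate points among well-separated ones. The same idea works for every $q$, starting from any dataset.

**Theorem 9.** Fix a kernel and $q\in[2,\infty]$. Suppose an algorithm approximates $\|K\|_q$ within a factor of $2$, with probability at least $9/10$, on every input of $n$ points. Then on every input with $\|K\|_q\le n/6$, it reads more than $n/(60\|K\|_q)$ points with probability at least $1/2$.

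*Proof.* Suppose this fails for some input. Let $Q=n/(60\|K\|_q)$ and $t=\lceil5\|K\|_q\rceil\le6\|K\|_q$. With probability at least $2/5$, the algorithm reads at most $Q$ points and returns at most $2\|K\|_q$.

Overwrite a uniformly random set of $t$ points with copies of one point. The new kernel matrix has a $t\times t$ all-ones principal submatrix. Its norm is therefore at least $t>4\|K\|_q$.

A run that reads at most $Q$ points misses the overwritten set with probability at least $1-Qt/n\ge9/10$. So the algorithm errs with probability at least $0.36$ on some modified input, a contradiction. ∎

If the kernel tends to zero with distance, well-separated points give $\|K\|_q\le2n^{1/q}$. This yields the lower bounds in Table 1.

An algorithm that only queries entries of $K$ needs quadratically more work. To distinguish the identity from the identity with a random all-ones principal block of size $t=\lceil5n^{1/q}\rceil$, it must query an off-diagonal entry of the block. Each query does so with probability at most $(t/n)^2$. Hence $\Omega(n^{2-2/q})$ queries are needed.

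### 4.2 Applications to Entropy, Eigenvalues and Kernel Comparison

In this subsection the kernels are those of Lemma 2, and the integer $q\ge2$ and the accuracy $\epsilon>0$ are constants.

**Corollary 10.** Each of the following can be computed with high probability in time $dn^{1-1/q+o(1)}$.

1. The Rényi entropy $\frac1{1-q}\ln\operatorname{tr}\big((K/n)^q\big)$, to additive error $\epsilon$.
2. Numbers $\hat\lambda_1,\dots,\hat\lambda_n$, given as a list of the nonzero ones, such that $|\hat\lambda_i-\lambda_i|\le\epsilon\|K\|_q$ for every $i$.
3. For even $q$ and two $n\times n$ kernel matrices $K,K'$, the distance $\|K-K'\|_q$, to additive error $\epsilon(\|K\|_q+\|K'\|_q)$.

*Proof.* Item 1 is immediate from Theorem 8.

For item 2, use Theorem 8 to find $S\le n$ with $\|K\|_q\le S\le2\|K\|_q$. For $1\le\ell\le\lceil1/\epsilon\rceil$, let $f_\ell$ be $0$ on $[0,\ell\epsilon]$, be $1$ on $[(\ell+1)\epsilon,\infty)$, and be linear in between. Choose a polynomial $g_\ell$ within $1/8$ of the continuous function $f_\ell(z)/z^q$ on $[0,1]$.

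Put $z_i=\lambda_i/S$. Since $\sum_iz_i^q\le1$, the sum $\sum_iz_i^qg_\ell(z_i)$ is within $1/8$ of $\sum_if_\ell(z_i)$. It is a fixed linear combination of moments of $K/S$ of order at least $q$. Theorem 3 therefore estimates it to within $1/8$. Round the estimate to the nearest integer $r_\ell$. Then
$$\#\{i:z_i\ge(\ell+1)\epsilon\}\ \le\ r_\ell\ \le\ \#\{i:z_i>\ell\epsilon\}.$$
Set $\hat\lambda_i=\epsilon S\max\{\ell:r_\ell\ge i\}$, where the maximum of the empty set is $0$. This gives $0\le\lambda_i-\hat\lambda_i\le2\epsilon S$. Rescale $\epsilon$.

For item 3, let $\bar K=(K+K')/2$. It is hashable, by choosing one of the two hash families with a fair coin. It also dominates both $K/2$ and $K'/2$ entrywise. Find $S\le n$ with $\|\bar K\|_q\le S\le2\|\bar K\|_q$.

Expand $\|K-K'\|_q^q=\operatorname{tr}\big((K-K')^q\big)$ into $2^q$ traces of products. By Theorem 3, their signed sum can be estimated to within $(\epsilon S)^q$. The $q$th root of the positive part of this estimate has error at most $\epsilon S\le\epsilon(\|K\|_q+\|K'\|_q)$. ∎

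## 5 Conclusion

For hashable kernels, the time needed to approximate a Schatten norm of integer order is essentially the number of points that must be read. Two questions remain.

The first concerns non-integer orders and quantities such as the log-determinant, which are not nonnegative sums over closed walks. Even for the equality kernel, non-integer orders need a number of samples nearly linear in the support size [AOST17]. We do not know whether almost linear time suffices for the Gaussian kernel.

The second is whether the Gaussian overhead $\exp(O(\log^{2/3}n\log\log n))$ can be made polylogarithmic. It comes entirely from the hash family, and it is too large for us to claim a practical speedup.
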